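# A remark on the instability of the value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion proved that the value-at-risk at a level $p\in(0,1)$ is not locally Hölder continuous at any continuously distributed random variable, for any rate and any probability metric weaker than total variation. We give a short, self-contained proof, which consists in adding a constant to the random variable on an event of small probability. We also briefly rederive his solution of a relaxed portfolio problem with nondegenerate normal data.

## 1 Introduction

The value-at-risk of a real random variable $X$ at level $p$ is the quantile
$$
\operatorname{VaR}_p(X):=\inf\{t\in\mathbb R\mid P(X\le t)\ge p\}.
$$
In applications the distribution of $X$ is known only approximately, so one would like to control the effect of perturbing it. Under suitable assumptions, optimization problems with VaR-constraints or, more generally, probabilistic constraints admit Hölder or Lipschitz estimates in which one of the two distributions is held fixed (see [4]). Henrion showed that VaR admits no such estimate when both distributions vary near a continuous one, whichever metric weaker than total variation is used (see [3], Th. 3.1). The purpose of this note is to simplify the proof of that theorem.

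The argument in [3], which is the only earlier proof known to us, builds two sequences of distribution functions by piecewise linear interpolation. The first has flat pieces at height $p$. The second tilts these pieces by amounts adapted to the supposed Hölder rate. For each sequence, total variation distances are then estimated by decomposing Borel sets, and the quantiles are computed.

We keep Henrion's idea of opening a gap next to the quantile. It is also classical that VaR is discontinuous with respect to weak convergence at a distribution with such a gap (see, e.g., [1], Sect. 5). Embrechts, Schied and Wang [2] exploit a related effect, caused by positions $g(X)$ for which $g$ jumps at the quantile. What we add is a way of proving the theorem from a single formula: we add a fixed $h>0$ to $X$ whenever $X$ lies in a short interval, and let the left endpoint of the interval vary. No distribution functions have to be constructed, the perturbation does not depend on the Hölder rate, and each distance is bounded through the probability of one interval. None of the results just quoted is needed.

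This proof is given in Section 3, which can be read on its own. For completeness, Section 2 first treats the other theorem of [3].

## 2 Normal data and VaR-constraints at all levels

For an $n$-dimensional vector $X$ of returns and a real benchmark variable $Y$, consider the portfolio problem without budget and sign constraints
$$
\max\{E\langle z,X\rangle \mid \operatorname{VaR}_p(\langle z,X\rangle)\ge \operatorname{VaR}_p(Y)\ \ \forall p\in[0,1]\}. \tag{1}
$$
We write $\|z\|_A:=\langle z,Az\rangle^{1/2}$ for positive definite $A$, and $\Phi$ for the standard normal distribution function. The description of the feasible set below is that of [3], Prop. 2.1. The Cauchy–Schwarz inequality then replaces the convexification and the optimality conditions used in [3].

**Theorem 2.1** ([3], Th. 2.2). *Let $X\sim\mathcal N(\mu,\Sigma)$ and $Y\sim\mathcal N(m,\sigma^2)$, where $\mu\ne0$, $\Sigma$ is positive definite and $\sigma>0$. If $\sigma\|\mu\|_{\Sigma^{-1}}<m$, then (1) is infeasible. Otherwise its optimal value is $\sigma\|\mu\|_{\Sigma^{-1}}$, attained only at $\hat z:=\sigma\Sigma^{-1}\mu/\|\mu\|_{\Sigma^{-1}}$.*

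**Proof.** At level $p=\Phi(s)$, the constraint reads $\langle z,\mu\rangle+s\|z\|_\Sigma\ge m+s\sigma$. Since $s\in\mathbb R$ is arbitrary, feasibility forces $\|z\|_\Sigma=\sigma$ and $\langle z,\mu\rangle\ge m$. Conversely, under these two conditions $\langle z,X\rangle$ is distributed as $Y$ plus a nonnegative constant, so $z$ is feasible. On the ellipsoid $\|z\|_\Sigma=\sigma$ we have
$$
E\langle z,X\rangle=\langle z,\mu\rangle=\langle\Sigma^{1/2}z,\Sigma^{-1/2}\mu\rangle\le\sigma\|\mu\|_{\Sigma^{-1}},
$$
with equality exactly at $\hat z$. Both assertions follow. ∎

## 3 A short proof of non-Hölder continuity

From now on all random variables are one-dimensional. If $\rho$ is a metric on the probability measures on $\mathbb R$, we write $\rho(Y,Z)$ for the distance between the distributions of $Y$ and $Z$. As in [3], $\operatorname{VaR}_p$ is *locally Hölder continuous of rate $\kappa>0$ at $X$* with respect to $\rho$ if there are $L,\delta>0$ such that
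$$
|\operatorname{VaR}_p(Y)-\operatorname{VaR}_p(Z)|\le L\,\rho(Y,Z)^\kappa
\quad\text{whenever }\rho(Y,X)<\delta\text{ and }\rho(Z,X)<\delta. \tag{2}
$$
The metric $\rho$ is *weaker than total variation* if, for some $c>0$ and all $Y,Z$,
$$
\rho(Y,Z)\le c\sup_{B\text{ Borel}}|P(Y\in B)-P(Z\in B)|.
$$
For $Y$ and $Z$ on the same probability space, the events $\{Y\in B\}$ and $\{Z\in B\}$ agree outside $\{Y\ne Z\}$. Such a metric therefore satisfies the familiar coupling inequality
$$
\rho(Y,Z)\le c\,P(Y\ne Z). \tag{3}
$$

**Theorem 3.1** ([3], Th. 3.1). *Suppose that $p\in(0,1)$, that $X$ has a continuous distribution function, and that $\rho$ is weaker than total variation. Then there is no rate $\kappa>0$ for which $\operatorname{VaR}_p$ is locally Hölder continuous at $X$ with respect to $\rho$.*

**Proof.** Assume (2) and put $q:=\operatorname{VaR}_p(X)\in\mathbb R$. Since $P(X=q)=0$, we can fix $h>0$ with $c\,P(|X-q|\le h)<\delta$. Define
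$$
X_a:=X+h\,\mathbf 1_{\{a<X\le q+h\}}\qquad(q-h\le a\le q).
$$
By (3), we have $\rho(X_a,X)<\delta$ for all these $a$.

If $X\le q$, then $X_q=X$. Hence $P(X_q\le q)\ge P(X\le q)\ge p$, which gives
$$
\operatorname{VaR}_p(X_q)\le q. \tag{4}
$$
Now let $a<q$. If $X>a$, then $X_a>a+h$, because either $h$ has been added or $X$ already exceeds $q+h$. Hence $P(X_a\le a+h)\le P(X\le a)<p$, which gives
$$
\operatorname{VaR}_p(X_a)\ge a+h. \tag{5}
$$
The variables $X_a$ and $X_q$ differ only on $\{a<X\le q\}$, so (2)–(5) yield
$$
a+h-q\;\le\;\operatorname{VaR}_p(X_a)-\operatorname{VaR}_p(X_q)\;\le\;L\,\bigl(c\,P(a<X\le q)\bigr)^\kappa .
$$
Letting $a\uparrow q$, we obtain $h\le0$, a contradiction. ∎

The proof also explains why the rate is irrelevant. As $a\uparrow q$, we have $\rho(X_a,X_q)\to0$, while by (4) and (5) the difference of the values-at-risk has lower limit at least $h$. Thus every $\rho$-ball around $X$ contains a point $X_q$ at which $\operatorname{VaR}_p$ is discontinuous, and no other modulus of continuity can replace the power in (2).

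The perturbations in [3] have continuous distributions, and so do ours, since
$$
P(X_a=t)\le P(X=t)+P(X=t-h)=0\qquad(t\in\mathbb R).
$$
The theorem therefore remains true if (2) is required only for continuously distributed $Y$ and $Z$.

We close with the Wasserstein metrics $W_r$, $1\le r<\infty$, formed with the usual distance on $\mathbb R$. They are not weaker than total variation in the above sense, as two distant point masses show. However, our variables differ from one another only by $0$ or $h$, so that
$$
W_r(X_a,X)\le h,\qquad W_r(X_a,X_q)\le h\,P(a<X\le q)^{1/r}.
$$
Choosing $h<\delta$ and using these bounds in place of (3), we obtain the conclusion of Theorem 3.1 for $W_r$ as well, at every continuously distributed $X$ with $E|X|^r<\infty$.
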